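\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\ZN{\mathbb{Z}}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\B{\mathcal{B}}
\def\cI{\mathcal{I}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\PW{\mathcal{PW}}
\def\RL{R_{\mathrm{L}}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bB{\mathbf{B}}
\def\bP{\mathbf{P}}
\def\bpsi{\boldsymbol{\psi}}
\DeclareMathOperator{\mdim}{mdim}
\DeclareMathOperator{\tr}{tr}

\title{Phaseless sampling of multiband signals:\\ the critical rate is twice the Landau rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known schemes for recovering complex bandlimited signals from intensity samples work at four or more times the Nyquist rate. For multiband signals with unknown band locations, the converter of Yapar, Pohl and Boche uses eight times the Landau rate. This paper shows that the critical rate is twice the Landau rate. At rates arbitrarily close to this value, an explicit converter recovers every finite energy signal if the spectrum is known, and an open dense set of signals if it is not. It consists of a modulated wideband converter and a lossless delay network with periodic gains, and it needs neither a reference signal nor phase propagation. Conversely, below twice the Landau rate the ambiguous signals of any stationary sampling system are almost surely dense.
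\end{abstract}

\section{Introduction}

A signal with spectrum $\B\subset\RN$ can be sampled stably only at rates which reach the Landau rate $\RL=|\B|$ \cite{Landau67}. Many detectors record intensities only, and one would like to know by which factor the rate has to grow when the phase is lost.

For real bandlimited signals, the factor two suffices \cite{Thakur}. For complex signals, structured modulations achieve the factor four outside a set of first category \cite{YPB13,PYB14}. The same factor suffices for all signals \cite{Wellershoff,LNWZ}. The factor three was reached for generic signals when a signal is identified with its conjugate \cite{LLW}. We know of no published scheme which recovers all complex bandlimited signals with a factor below four. This agrees with the theory in $\CN^n$, where $4n-4$ intensities are sufficient \cite{CEHV} and $4n-O(\log n)$ are necessary \cite{HMW}. Yapar, Pohl and Boche \cite{YPB15} brought phase retrieval into the sub-Nyquist sampling of multiband signals \cite{ME09,ME10}. They pay a factor two for the unknown band locations and a factor four for the phase, and so they recover almost every signal at the rate $8\RL$. Their method passes the phase from one sampling instant to the next, and they point out that no alternative to this step was known.

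In this paper we determine the critical rate for stationary sampling systems. This class includes filter banks, modulated wideband converters and random demodulators. The critical rate is $2\RL$, in the following sense.
\begin{itemize}
\item For every spectrum $\B$ of finite measure, \emph{all} complex finite energy signals can be recovered at rates arbitrarily close to $2\RL$. So the finite-dimensional factor four is not necessary.
\item If the band locations are unknown, the same rates suffice for an open dense set of signals.
\item Below $2\RL$, almost surely every ball in the signal space contains an ambiguous signal, even if the spectrum is known.
\end{itemize}
The converter measures the power in front of and behind a lossless network. The network delays small portions of the signal energy by very different times. Each portion can be read from the power balance on its own time scale, and together they determine the signal.

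The closest construction is due to Liehr, Omer, Pineau and Taylor \cite{LOPT}. They obtain a unitary $U$ on $L^2(\RN)$ such that $|\psi|$ and $|U\psi|$ determine $\psi$. Like our network, their $U$ is an infinite product of rapidly shrinking rotations, each of which encodes one quadratic form in a weighted difference of intensities. Their argument needs the intensities on a non-atomic space, and they prove that two unitaries never suffice on $\ell^2(\ZN)$. Here the data are discrete samples of a stationary system. We use long delays in place of fine spatial resolution, and one idle input port, which cancels the first order term and lets us read the second order term.

\section{Signal Model and Notations}
\label{sec:model}

\paragraph*{General notations}
We write $\widehat{x}(f)=\int x(t)\E^{-\I2\pi ft}\,\mathrm{d}t$. For a measurable set $\B$ with $0<|\B|<\infty$, the space $\PW_\B$ consists of all $x\in L^2(\RN)$ with $\widehat x=0$ outside $\B$. The space of square summable sequences $\bz=(z_1,\dots,z_M)^{\mathrm T}:\ZN\to\CN^M$ is $\ell^2_M$. Inner products are linear in the first argument, and $[X,Y]=XY-YX$.

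\paragraph*{Signal model}
For unknown band locations we use the model of \cite{YPB15}. There are $L=2L_0+1$ bands $\B_l=[l\Omega-\Omega/2,\,l\Omega+\Omega/2]$ with $|l|\le L_0$, and at most $N<L$ of them are occupied. With $\B_\cI=\bigcup_{l\in\cI}\B_l$, the signal class and its Landau rate are
\[
 \cM_N=\bigcup_{|\cI|=N}\PW_{\B_\cI}\,,\qquad \RL=N\Omega\,.
\]
Every $x\in\cM_N$ has the form $x(t)=\sum_l x_l(t)\E^{\I2\pi l\Omega t}$ with components $x_l\in\PW_{\B_0}$. We set $T_s=1/\Omega$ and $\bx[n]=(x_l(nT_s))_l\in\CN^L$. A signal in $\PW_{\B_\cI}$ is \emph{regular} if its $N$ components $x_l$, $l\in\cI$, are linearly independent. The regular signals form an open dense subset of $\PW_{\B_\cI}$.

\paragraph*{Sampling systems}
A \emph{stationary sampling system} with $m$ branches and sampling period $T$ is a strictly stationary random sequence $g=(g_{n,1},\dots,g_{n,m})_{n\in\ZN}$ with values in $L^2(\RN)^m$. It delivers the intensities
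\begin{equation}
\label{equ:system}
 |\langle x,\varphi_\lambda\rangle|^2\,,\qquad
 \varphi_{\lambda}(t)=g_{n,\mu}(t-nT)\,,\qquad
 \lambda=(n,\mu)\in\Lambda:=\ZN\times\{1,\dots,m\}\,,
\end{equation}
and its rate is $R=m/T$. We require only that $Ax=(\langle x,\varphi_\lambda\rangle)_{\lambda}$ is almost surely a bounded operator from the signal space into $\ell^2(\Lambda)$.

A constant, nonrandom sequence $g$ describes any filter bank, and also the converter of \cite{YPB15}. Randomness covers chipping sequences, jitter, and the initial phase of an oscillator which is not locked to the sampling clock. Some structure of this kind is needed, since otherwise even linear samples can determine all signals below the Landau rate \cite{Landau64}.

A signal $x$ is \emph{determined} within a class if every $x'$ in this class with the same intensities satisfies $x'=cx$ with $|c|=1$. Otherwise $x$ is \emph{ambiguous}.

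\section{Measurement Setup}
\label{sec:setup}

The converter has $2M+1$ branches and is shown in Fig.~\ref{fig:setup}. It contains an oscillator $\E^{\I2\pi(\alpha\Omega t+\theta)}$, where $\alpha$ is any irrational number and $\theta$ is any known phase.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,minimum height=8mm,minimum width=10mm}]
\node (x) at (0,0) {$x(t)$};
\node[box] (f) at (2.1,0) {front end};
\node[box] (u) at (5.4,-1.2) {$U$};
\node[box] (d1) at (7.7,0) {$|\cdot|^2$};
\node[box] (d2) at (7.7,-1.2) {$|\cdot|^2$};
\draw[->] (x)--(f);
\draw[->] (f)--node[above]{$\bz$}(d1);
\draw[->] (4,0)|-(u);
\draw[->] (u)--node[above]{$\by$}(d2);
\draw[->] (d1)--(8.9,0) node[right]{$M$ samplers};
\draw[->] (d2)--(8.9,-1.2) node[right]{$M+1$ samplers};
\end{tikzpicture}
\caption{Intensities are sampled with period $T_s$ on both sides of a lossless network $U$.}
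\label{fig:setup}
\end{figure}

\paragraph*{Front end for unknown bands}
Let $\bB$ be an $M\times L$ Vandermonde matrix with distinct nodes, so that any $\min(M,L)$ columns are linearly independent. As in \cite{ME10}, channel $a=1,\dots,M$ multiplies $x$ by $\sum_l B_{a,l}\E^{-\I2\pi l\Omega t}$ and applies an ideal low-pass with cutoff $\Omega/2$. At the instants $nT_s$ the outputs are
\begin{equation}
\label{equ:front1}
 \bz[n]=\bB\,\bx[n]\,,\qquad n\in\ZN\,.
\end{equation}

\paragraph*{Front end for a known spectrum}
Let $0<|\B|<\infty$ and $M\ge1$ be arbitrary, and set $\Omega=1/T_s=|\B|/M$. We pack $\B$ into $M$ copies of $[0,\Omega)$ by the usual exhaustion argument. Run through all triples $(a,j,j')\in\{1,\dots,M\}\times\ZN^2$. At each step, move every remaining $f\in\B$ to the point $f+(j\alpha+j')\Omega$, provided that this is a free point of the $a$-th copy.

Let $\B'$ be the set which is never moved, and $C_a$ the part of copy $a$ which stays free. Then $|\B'|=\sum_a|C_a|$. The function $s\mapsto|(\B'+s)\cap C_a|$ is continuous, vanishes on the dense set $(\alpha\ZN+\ZN)\Omega$, and has integral $|\B'||C_a|$. Hence $\B'$ and all $C_a$ are null sets.

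Let $x_{a,j}$ be the part of $x\in\PW_\B$ whose spectrum was moved in the steps $(a,j,\cdot)$. The front end forms
\begin{equation}
\label{equ:front2}
 z_a[n]=\sum_{j\in\ZN}\E^{\I2\pi j(\alpha n+\theta)}\,x_{a,j}(nT_s)\,.
\end{equation}
Then $z_a[n]=\int_0^\Omega Z_a(f)\E^{\I2\pi fnT_s}\,\mathrm df$, where $Z_a$ consists of the moved pieces of $\widehat x$, multiplied by $\E^{\I2\pi j\theta}$. Therefore $x\mapsto\bz/\sqrt\Omega$ is a unitary map from $\PW_\B$ onto $\ell^2_M$.

\paragraph*{Lossless delay network}
The network is built from the delay and the modulator
\[
 (Sz)[n]=z[n-1]\,,\qquad (Wz)[n]=\E^{\I2\pi(\alpha n+\theta)}z[n]\,.
\]
A \emph{probe} is an operator $q:\ell^2_M\to\ell^2_1$ of the form
\begin{equation}
\label{equ:probe}
 q\bz=\tfrac12\big(z_a+\I^r\,W^jS^\nu z_b\big)\,,\qquad
 1\le a,b\le M,\quad j,\nu\in\ZN,\quad r\in\{0,1,2,3\}\,.
\end{equation}
Clearly $\|q\|\le1$. Stage $k$ of the network has a probe $q_k$, a delay $D_k$ and a coupling $\delta_k$. With $h_k=S^{D_k}q_k$, it acts on $\ell^2_{M+1}=\ell^2_M\oplus\ell^2_1$ by
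\[
 G_k=\exp(\delta_kX_k)\,,\qquad
 X_k=\begin{pmatrix}0&-h_k^*\\ h_k&0\end{pmatrix}.
\]
Since $X_k^*=-X_k$ and $\|X_k\|\le1$, the stage $G_k$ is unitary and $\|G_k-I\|\le\delta_k$. The last input of the network is idle. So with $J\bz=(\bz,0)$, the output is
\begin{equation}
\label{equ:U}
 \by=U\bz\,,\qquad U=\lim_{k\to\infty}G_1G_2\cdots G_k\,J\,.
\end{equation}

\paragraph*{Specification of parameters}
There are countably many probes. We list them as $q_1,q_2,\dots$ such that every probe occurs infinitely often and the lag of $q_k$ satisfies $|\nu_k|\le k$. Moreover, we set
\[
 \delta_k=2^{-4^k},\qquad D_k=\delta_k^{-4}\,.
\]
Thus $\delta_1=1/16$ and $\delta_{k+1}=\delta_k^4$. The limit \eqref{equ:U} exists in operator norm, and $U$ is an isometry.

Because $SW=\E^{-\I2\pi\alpha}WS$, we can expand $U$ as a series in the monomials $W^jS^\nu$, with matrix coefficients which do not depend on $\theta$. The sum of the norms of the coefficients is submultiplicative, and it is at most $2$ for each $X_k$. So it is at most $\exp(2\sum_k\delta_k)<8/7$ for $U$. This gives
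\[
 \by[n]=\sum_{\nu\in\ZN}\bP_\nu(\alpha n+\theta)\,\bz[n-\nu]\,,\qquad
 \sum_{\nu}\max_s\|\bP_\nu(s)\|<8/7\,,
\]
with continuous $1$-periodic matrix functions $\bP_\nu$. Hence $U$ is a tapped delay line with absolutely summable periodic gains. For either front end, the functions $g_{n,\mu}$ in \eqref{equ:system} depend on $n$ and $\theta$ only through $\alpha n+\theta$ modulo one. So the converter is a stationary sampling system when $\theta$ is uniform on $[0,1)$. Its rate is $(2M+1)\Omega$. The recovery below works for every value of $\theta$.

\section{Recovery Procedure}
\label{sec:recovery}

Let $\bz\in\ell^2_M$ be arbitrary. From the samples we use only the \emph{power balance}
\[
 \Delta[n]=\sum_{a=1}^{M}|z_a[n]|^2-\sum_{a=1}^{M+1}|y_a[n]|^2\,,\qquad n\in\ZN\,,
\]
which is absolutely summable. It yields first the energies $\|q\bz\|^2$ of all probes, then $\bz$, and finally $x$.

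\paragraph*{I. Energies of the probes}
Fix $k$, and let $E=E_k$ be the multiplication by $\E^{\I\pi n/D_k}$ on sequences with any number of channels. The central estimate is
\begin{equation}
\label{equ:key}
 \big\|\,U^*EU-E+2\delta_k^2\;q_k^*Eq_k\,\big\|\le3\,\delta_k^3\,.
\end{equation}
For its proof we use that $E$ is unitary and commutes with $W$, and that
\begin{equation}
\label{equ:comm}
 \|[E,S^\nu]\|\le\pi|\nu|/D_k\,,\qquad S^{-D_k}ES^{D_k}=-E\,.
\end{equation}
Unitarity also gives $\|[E,Y^*]\|=\|[E,Y]\|$ for every $Y$. Write $U=VG_kV'J$ with $V=G_1\cdots G_{k-1}$ and $V'=G_{k+1}G_{k+2}\cdots$.

The stages in $V$ have short delays. For $k'<k$, \eqref{equ:comm} gives $\|[E,X_{k'}]\|\le\pi(D_{k'}+k')/D_k\le2\pi D_{k'}/D_k$. For skew-adjoint $X$, the identity $[E,\E^{\delta X}]=\int_0^\delta\E^{sX}[E,X]\E^{(\delta-s)X}\,\mathrm ds$ shows that $\|[E,\E^{\delta X}]\|\le\delta\|[E,X]\|$. Since $V$ is unitary, we obtain for $k\ge2$
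\begin{equation}
\label{equ:e1}
 \|V^*EV-E\|=\|[E,V]\|\le2\pi\delta_k^4\sum_{k'<k}\delta_{k'}^{-3}
 \le4\pi\,\delta_{k-1}\delta_k^3\le\tfrac{\pi}{4}\,\delta_k^3\,.
\end{equation}
For $k=1$ the left hand side is zero.

The stages in $V'$ have weak couplings, so that $\|V'-I\|\le\sum_{k'>k}\delta_{k'}\le2\delta_k^4$. Replacing $V'$ by $I$ therefore changes $U^*EU$ by at most $4\delta_k^4\le\delta_k^3/4$. Together with \eqref{equ:e1}, this shows
\begin{equation}
\label{equ:e2}
 \|U^*EU-J^*G_k^*EG_kJ\|\le\big(\tfrac\pi4+\tfrac14\big)\delta_k^3\,.
\end{equation}

It remains to expand stage $k$, whose index we drop. The third derivative of $s\mapsto\E^{-sX}E\E^{sX}$ has norm at most $8$. By Taylor's formula,
\begin{equation}
\label{equ:e3}
 \Big\|G^*EG-E-\delta[E,X]-\tfrac{\delta^2}{2}\big(EX^2-2XEX+X^2E\big)\Big\|\le\tfrac43\,\delta^3\,.
\end{equation}
The block matrix $[E,X]$ has zero diagonal, so $J^*[E,X]J=0$. Moreover, $J^*X^2J=-q^*q$, and \eqref{equ:comm} gives $J^*XEXJ=-h^*Eh=q^*Eq$. Thus the second order term contributes
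\[
 -\delta^2\Big(q^*Eq+\tfrac12\big(Eq^*q+q^*qE\big)\Big)\,.
\]
This differs from $-2\delta^2q^*Eq$ by at most $\delta^2\|[E,q]\|\le\pi k\delta^6\le\delta^3/4$. Adding this error to those in \eqref{equ:e2} and \eqref{equ:e3} proves \eqref{equ:key}, because $\frac\pi4+\frac14+\frac43+\frac14<3$.

Now we compute from the samples the numbers
\begin{equation}
\label{equ:gamma}
 \gamma_k=\frac{1}{2\delta_k^2}\sum_{n\in\ZN}\E^{\I\pi n/D_k}\,\Delta[n]
 =\frac{\langle(E_k-U^*E_kU)\bz,\bz\rangle}{2\delta_k^2}\,.
\end{equation}
By \eqref{equ:key}, we have $|\gamma_k-\langle E_kq_k\bz,q_k\bz\rangle|\le\frac32\delta_k\|\bz\|^2$. The operators $E_k$ converge strongly to the identity. Consequently, for every probe $q$,
\begin{equation}
\label{equ:energy}
 \|q\bz\|^2=\lim_{k\to\infty,\ q_k=q}\gamma_k\,.
\end{equation}

\paragraph*{II. Phase retrieval step}
Fix $a,b,j,\nu$, and let $q^{(r)}$ be the four probes \eqref{equ:probe} with these parameters. Polarization gives samples of the cross ambiguity function of $z_a$ and $z_b$,
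\[
 F_{a,b}(\nu,j):=\sum_{r=0}^3\I^r\|q^{(r)}\bz\|^2
 =\sum_{n'\in\ZN}z_a[n']\,\overline{z_b[n'-\nu]}\;\E^{-\I2\pi j(\alpha n'+\theta)}\,.
\]
This series converges absolutely. Since $\alpha$ is irrational, the means $\frac1K\sum_{j=0}^{K-1}\E^{\I2\pi j\alpha(n-n')}$ tend to zero for $n'\ne n$. Dominated convergence yields
\begin{equation}
\label{equ:products}
 z_a[n]\,\overline{z_b[n-\nu]}
 =\lim_{K\to\infty}\frac1K\sum_{j=0}^{K-1}\E^{\I2\pi j(\alpha n+\theta)}\,F_{a,b}(\nu,j)\,.
\end{equation}
So all products $z_a[n]\overline{z_b[n']}$ are known. If they all vanish, then $\bz=0$. Otherwise we fix $b,n'$ with $z_b[n']\neq0$ and divide by $|z_b[n']|$. This gives $\bz$ up to one unimodular factor.

\paragraph*{III. Band identification and interpolation}
If the spectrum is known, we obtain $x$ by inverting \eqref{equ:front2}.

If it is unknown, we take $M=N+1$ and use the subspace method of Feng and Bresler \cite{FB}. Let $x\in\PW_{\B_\cI}$ be regular, and let $\bB_\cI$ and $\bx_\cI[n]$ contain the columns and entries indexed by $\cI$. By regularity, the vectors $\bx_\cI[n]$ span $\CN^N$. So the vectors $\bz[n]$ in \eqref{equ:front1} span the range of $\bB_\cI$. Any $N+1$ columns of $\bB$ are independent, and hence $\cI$ indexes exactly those columns which lie in this span.

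Suppose that $x'\in\PW_{\B_{\cI'}}$ with $|\cI'|=N$ has the same intensities. By step II, the range of $\bB_{\cI'}$ contains that of $\bB_\cI$, which forces $\cI'=\cI$. Finally, $\bx_\cI[n]=(\bB_\cI^*\bB_\cI)^{-1}\bB_\cI^*\,\bz[n]$, and the Shannon series gives the components $x_l$.

\paragraph*{Summary}
We have proved the following statement.

\begin{theorem}
\label{thm:suff}
For every irrational $\alpha$ and every $\theta$, the converter of Section~\ref{sec:setup} has these properties.
\begin{enumerate}
\item[(a)] Let $0<|\B|<\infty$ and $M\ge1$. With the front end \eqref{equ:front2}, every $x\in\PW_\B$ is determined within $\PW_\B$. The rate is $(2+1/M)\,|\B|$.
\item[(b)] With the front end \eqref{equ:front1} and $M=N+1$, every regular $x\in\cM_N$ is determined within $\cM_N$. The rate is $(2N+3)\,\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
There is no conflict with the bound $4n-O(\log n)$ in $\CN^n$. The network has infinite memory, so even a finitely supported $\bz$ is observed through infinitely many samples. These samples are shared with the rest of the signal, and this is harmless because \eqref{equ:key} holds in operator norm.
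\end{remark}

\section{Necessary Sampling Rate}
\label{sec:necessary}

Now consider any stationary sampling system on $\PW_\B$, and set $d=T|\B|$. After projecting, we may assume that all $g_{n,\mu}$ lie in $\PW_\B$. If $Au$ and $Av$ have disjoint supports, then $u+v$ and $u-v$ have the same intensities. This is the observation behind the complement property \cite{BCE}. We show that for $m<2d$ it applies to a dense set of signals $u$.

\paragraph*{I. Mean dimension}
We use a standard form of the von Neumann dimension and the mass transport principle (cf.\ \cite{AL}). The underlying process is $g$, or $g$ together with a jointly stationary random subset of $\Lambda$. A subspace or operator which depends measurably on this process is \emph{covariant} if a shift of the process by one step translates it by one sampling period.

Let $\cE\subset\PW_\B$ be a covariant closed subspace with orthogonal projection $P_\cE$. Let $\chi_n$ be the multiplication by the indicator of $[nT,(n+1)T)$. For any Parseval frame $(f_\lambda)$ of $\cE$, put
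\[
 \kappa_n=\tr(\chi_nP_\cE\chi_n)=\sum_\lambda\|\chi_nf_\lambda\|^2\,,\qquad \mdim\cE=\EE\,\kappa_0\,.
\]
Then $\mdim$ is additive over orthogonal sums, and $\mdim\PW_\B=d$. The sequence $(\kappa_n)$ is stationary, and its sum is the ordinary dimension of $\cE$. So $\mdim\cE=0$ implies that $\cE=\{0\}$ almost surely. By Poincar\'e recurrence, $\mdim\cE>0$ implies that $\cE$ is infinite-dimensional with positive probability.

Let $(e_\lambda)$ be the canonical basis of $\ell^2(\Lambda)$. For a covariant projection $\Pi$ on this space, set $\tau(\Pi)=\EE\sum_\mu\|\Pi e_{0,\mu}\|^2$. If $C:\PW_\B\to\ell^2(\Lambda)$ is covariant and bounded, and $\Pi_C$ projects onto the closure of its range, then
\begin{equation}
\label{equ:rank}
 \mdim\,(\ker C)^\perp=\tau(\Pi_C)\,.
\end{equation}
Indeed, let $C=Y|C|$ be the polar decomposition. The vectors $f_\lambda=Y^*e_\lambda$ form a covariant Parseval frame of $(\ker C)^\perp$ with $\|f_\lambda\|=\|\Pi_Ce_\lambda\|$. By stationarity,
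\[
 \EE\sum_{n,\mu}\|\chi_0f_{n,\mu}\|^2=\EE\sum_{n,\mu}\|\chi_{-n}f_{0,\mu}\|^2=\EE\sum_\mu\|f_{0,\mu}\|^2=\tau(\Pi_C)\,.
\]

\paragraph*{II. Selection of independent samples}
Assume in steps II and III that $m<2d$ and that $A$ is almost surely injective. We construct a random set $\Gamma\subset\Lambda$, jointly stationary with $g$, and a constant $c>0$ such that
\begin{equation}
\label{equ:rho}
 \rho:=\EE\,\big|\{\mu:(0,\mu)\in\Gamma\}\big|>m-d
\end{equation}
and such that, almost surely, all finitely supported sequences $\beta$ on $\Gamma$ satisfy
\begin{equation}
\label{equ:minimal}
 \Big\|\sum_{\lambda\in\Gamma}\beta_\lambda\varphi_\lambda\Big\|\ge c\,\|\beta\|_\infty\,.
\end{equation}
This is a weak form of restricted invertibility \cite{BT}, for which a maximal volume argument is enough.

Let $\Pi$ be the spectral projection of $AA^*$ for $[c,\infty)$. By \eqref{equ:rank}, $\tau(\Pi)$ increases to $\tau(\Pi_A)=d$ as $c\downarrow0$. Since $d>m-d$, we can fix $c$ with $\tau(\Pi)-cm>m-d$.

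Put $w_\lambda=\Pi e_\lambda$ and $\Lambda_K=\{0,\dots,K-1\}\times\{1,\dots,m\}$. Among the subsets of $\Lambda_K$, let $\Gamma_K$ maximize
\[
 c^{-|\Gamma_K|}\,\det\big(\langle w_\lambda,w_{\lambda'}\rangle\big)_{\lambda,\lambda'\in\Gamma_K}\,.
\]
The empty determinant is one, and ties are broken by a fixed order. Adding a vector to a family multiplies the Gram determinant by the squared distance of this vector from the span of the family. Maximality therefore has two consequences.

First, each $w_\lambda$ with $\lambda\in\Gamma_K$ has squared distance at least $c$ from the span of the others. For $\beta$ supported on $\Gamma_K$, this gives $\|A^*\beta\|^2\ge c\|\Pi\beta\|^2\ge c^2\|\beta\|_\infty^2$, which is \eqref{equ:minimal} for $\Gamma_K$.

Second, each $w_\lambda$ with $\lambda\in\Lambda_K$ has squared distance at most $c$ from the span of $\{w_{\lambda'}:\lambda'\in\Gamma_K\}$. If $P$ projects onto this span, then
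\[
 \sum_{\lambda\in\Lambda_K}\|w_\lambda\|^2\le\sum_{\lambda\in\Lambda}\|P\Pi e_\lambda\|^2+cmK=|\Gamma_K|+cmK\,.
\]
Taking expectations gives $\EE|\Gamma_K|\ge K(\tau(\Pi)-cm)$.

To obtain stationarity, shift the pair $(g,\Gamma_K)$ to the left by an independent number of steps, uniform on $\{0,\dots,K-1\}$. The resulting laws on the Polish space $(\PW_\B^m)^\ZN\times\{0,1\}^\Lambda$ are tight, because the first marginal is fixed and the second factor is compact. One further shift changes the $K$-th law by at most $2/K$ in total variation. Hence a weak limit point is the law of a stationary pair $(g,\Gamma)$, with the given marginal for $g$. The count in \eqref{equ:rho} is bounded and continuous, so $\rho\ge\tau(\Pi)-cm>m-d$. Condition \eqref{equ:minimal} defines a closed shift invariant set of pairs, so it also passes to the limit.

\paragraph*{III. Construction of ambiguous signals}
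Let $A_\Gamma$ be $A$ followed by the coordinate projection onto $\ell^2(\Gamma)$. The space $\cE=(\ker A_\Gamma)^\perp$ is the closed span of $\{\varphi_\lambda:\lambda\in\Gamma\}$, and $\mdim\cE\le\rho$ by \eqref{equ:rank}.

By \eqref{equ:minimal}, for each $\lambda\in\Gamma$ there is a unique $\varphi_\lambda^\sharp\in\cE$ with $A_\Gamma\varphi^\sharp_\lambda=e_\lambda$. Let $\cE^\sharp\subset\cE$ be the closed span of these vectors. The range of $A_\Gamma P_{\cE^\sharp}$ is dense in $\ell^2(\Gamma)$, so \eqref{equ:rank} gives $\mdim\cE^\sharp\ge\rho$. Hence $\cE^\sharp=\cE$ almost surely. The linear space
\[
 \mathcal D=\{u\in\PW_\B:\ A_\Gamma u\text{ has finite support}\}
\]
contains $\cE^\perp$ and all $\varphi^\sharp_\lambda$. It is therefore almost surely dense in $\PW_\B$.

On the other hand, \eqref{equ:rank} and \eqref{equ:rho} give
\[
 \mdim\ker A_{\Lambda\setminus\Gamma}\ge d-(m-\rho)>0\,.
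\]
So with positive probability this kernel is infinite-dimensional and $\mathcal D$ is dense. On this event, take any nonzero $u\in\mathcal D$. Choose a nonzero $v\in\ker A_{\Lambda\setminus\Gamma}$ which is orthogonal to $u$ and to the finitely many $\varphi_\lambda$ with $\lambda$ in the support of $A_\Gamma u$. Then $Au$ and $Av$ have disjoint supports. For every $\varepsilon>0$, the signals $u\pm\varepsilon v$ are linearly independent and have the same intensities. Thus the ambiguous signals are dense with positive probability.

\paragraph*{IV. Removing the assumptions}
Let $\Theta$ be the event that the ambiguous signals are not dense. It is shift invariant. It is also measurable after completion, since for each ball of a countable base the existence of an ambiguous signal in that ball defines an analytic set. On $\Theta$ the operator $A$ is injective, because otherwise every signal is ambiguous. Suppose that $m<2d$ and that $\Theta$ has positive probability. Conditioning on $\Theta$ gives a stationary system to which steps II and III apply, and their conclusion contradicts the definition of $\Theta$.

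Similarly, if $A$ is injective with positive probability, we may condition on this invariant event. Then \eqref{equ:rank} gives $d=\tau(\Pi_A)\le m$.

\paragraph*{Summary}
Since $m/d=R/|\B|$, we arrive at the converse of Theorem~\ref{thm:suff}.

\begin{theorem}
\label{thm:nec}
Let $0<|\B|<\infty$, and consider a stationary sampling system of rate $R$ on $\PW_\B$. If $R<2|\B|$, then the ambiguous signals are almost surely dense in $\PW_\B$. If $R<|\B|$, then almost surely every signal is ambiguous.
\end{theorem}

\begin{remark}
For a system without randomness, these conclusions hold without exception. For a system with an oscillator, they hold for almost every initial phase.
\end{remark}

\section{Discussion}

\paragraph*{Sampling rate}
Theorem~\ref{thm:suff}(b) uses $2N+3$ branches, compared with $8N$ in \cite{YPB15}. The three extra branches cost arbitrarily little. Split every band into an odd number $K$ of equal parts. This replaces $(N,L,\Omega)$ by $(KN,KL,\Omega/K)$, and the rate becomes
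\[
 R=2\RL+3\Omega/K\,.
\]
The signals which are regular for the finer partition are again open and dense in each $\PW_{\B_\cI}$. Letting $K\to\infty$ here and $M\to\infty$ in Theorem~\ref{thm:suff}(a), and comparing with Theorem~\ref{thm:nec}, we obtain the main result.

\begin{theorem}
\label{thm:main}
For each of the following tasks, the infimum of the rates of all stationary sampling systems which solve it almost surely equals $2\RL$.
\begin{enumerate}
\item[(a)] Determine every signal in $\PW_\B$, for a given spectrum with $0<|\B|<\infty$.
\item[(b)] Determine within $\cM_N$ all signals in an open dense subset of each $\PW_{\B_\cI}$, $|\cI|=N$.
\end{enumerate}
\end{theorem}

\paragraph*{Exceptional sets of first category}
In \cite{PYB14,YPB15}, recovery may fail on a set of first category, and such a set can be dense. For this weaker requirement the critical rate is smaller still, and no oscillator is needed.

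Use the front end \eqref{equ:front1} with $M=N+1$. Keep the branches $|z_a[n]|^2$, and replace the network by a single branch $|y_0[n]|^2$ with the time-invariant filter
\[
 y_0[n]=\sum_{k\ge1}2^{-k}\sum_{|\nu|\le k}\bpsi_k[\nu]^*\,\bz[n-4^k+\nu]\,.
\]
Here $\bpsi_k\in\ell^2_M$ is supported in $[-k,k]$. The sequence $(\bpsi_k)$ runs infinitely often through all vectors $\mathbf e+\I^r\mathbf e'$, where $\mathbf e,\mathbf e'$ are canonical basis vectors of $\ell^2_M$.

If $\bz$ has finite support, then $y_0[4^k]=2^{-k}\langle\bz,\bpsi_k\rangle$ for all large $k$. Any $\bz'$ with the same intensities has the same support, and so it satisfies $|\langle\bz',\bpsi_k\rangle|=|\langle\bz,\bpsi_k\rangle|$ for all large $k$. By polarization, $\bz'$ is a unimodular multiple of $\bz$.

For $\varepsilon>0$, let $\mathcal F_\varepsilon$ be the set of all $\bz$ which share their intensities with some $\bz'$ satisfying $\min_{|c|=1}\|\bz'-c\bz\|\ge\varepsilon$. This set is closed. Indeed, if $\bz^{(s)}\to\bz$, then the partners of the $\bz^{(s)}$ are bounded and have uniformly small tails, because their entries have the same moduli as those of $\bz^{(s)}$. So a subsequence converges to a partner of $\bz$.

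The preimage of $\mathcal F_\varepsilon$ in $\PW_{\B_\cI}$ is thus closed. It misses the dense set of signals with finitely supported $\bx$, so it is nowhere dense. By step III of Section~\ref{sec:recovery}, every regular signal outside these preimages for $\varepsilon=1,\frac12,\frac13,\dots$ is determined within $\cM_N$. The rate is $(N+2)\Omega$, or $\RL+2\Omega/K$ after splitting the bands. With the second part of Theorem~\ref{thm:nec}, this proves the following.

\begin{theorem}
The infimum of the rates of all stationary sampling systems which almost surely determine, within $\cM_N$, all signals outside a set of first category in each $\PW_{\B_\cI}$ equals $\RL$.
\end{theorem}

\paragraph*{Phase propagation and stability}
Formula \eqref{equ:products} gives the relative phase of any two samples directly. There is no recursion in time, and zeros or long pauses of the signal do no harm. However, the results concern uniqueness from exact data. An error of $\ell^1$-norm $\eta$ in the samples can change $\gamma_k$ by $\eta/(2\delta_k^2)$, so the converter is not a practical design. No frame in infinite dimensions allows uniformly Lipschitz stable phase retrieval \cite{CCD}, but the rate needed for weaker forms of stability remains to be found.

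\paragraph*{Open cases}
We have not decided whether the rate $2\RL$ itself can be attained. If the bands are unknown and non-regular signals must also be recovered, then the choice $M=2N$ makes \eqref{equ:front1} injective on $\cM_N$. So the critical rate for that task lies between $2\RL$ and $4\RL$, and we do not know its value. Finally, our proof of Theorem~\ref{thm:suff} needs the irrational oscillator. With the probes $j=0$ alone the network is time-invariant, and \eqref{equ:energy} gives all cross correlations of the channels. They determine $\bz$ up to a common all-pass filter. Whether a time-invariant filter bank can recover all signals at rates near $2\RL$ is open.

\begin{thebibliography}{99}
\small
\bibitem{Landau67} H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.
\bibitem{Thakur} G.~Thakur, ``Reconstruction of bandlimited functions from unsigned samples,'' \emph{J. Fourier Anal. Appl.}, vol.~17, 2011.
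\bibitem{YPB13} F.~Yang, V.~Pohl, and H.~Boche, ``Phase retrieval via structured modulations in Paley--Wiener spaces,'' in \emph{Proc. SampTA}, 2013, arXiv:1302.4258.
\bibitem{PYB14} V.~Pohl, F.~Yang, and H.~Boche, ``Phaseless signal recovery in infinite dimensional spaces using structured modulations,'' \emph{J. Fourier Anal. Appl.}, vol.~20, 2014.
\bibitem{Wellershoff} M.~Wellershoff, ``Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval,'' arXiv:2206.03946, 2022.
\bibitem{LNWZ} B.~Liu, M.~Ning, L.~Wu, and Q.~Zhang, ``Phase retrieval of bandlimited signals using a Morlet wavelet and an admissible companion,'' arXiv:2610.39145, 2026.
\bibitem{LLW} C.-K. Lai, F.~Littmann, and E.~S. Weber, ``Conjugate phase retrieval in Paley--Wiener space,'' arXiv:1910.12975, 2019.
\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering, and C.~Vinzant, ``An algebraic characterization of injectivity in phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, 2015.
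\bibitem{HMW} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf, ``Quantum tomography under prior information,'' \emph{Commun. Math. Phys.}, vol.~318, 2013.
\bibitem{YPB15} \c{C}.~Yapar, V.~Pohl, and H.~Boche, ``Compressive phase retrieval of sparse bandlimited signals,'' arXiv:1509.08105, 2015.
\bibitem{ME09} M.~Mishali and Y.~C. Eldar, ``Blind multiband signal reconstruction: Compressed sensing for analog signals,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.
\bibitem{ME10} M.~Mishali and Y.~C. Eldar, ``From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.
\bibitem{LOPT} L.~Liehr, D.~Omer, B.~Pineau, and M.~A. Taylor, ``Informational completeness for pure quantum states: minimality and stability,'' arXiv:2612.01251, 2026.
\bibitem{Landau64} H.~J. Landau, ``A sparse regular sequence of exponentials closed on large sets,'' \emph{Bull. Amer. Math. Soc.}, vol.~70, 1964.
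\bibitem{FB} P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. ICASSP}, 1996.
\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.
\bibitem{AL} D.~Aldous and R.~Lyons, ``Processes on unimodular random networks,'' \emph{Electron. J. Probab.}, vol.~12, 2007.
\bibitem{BT} J.~Bourgain and L.~Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \emph{Israel J. Math.}, vol.~57, 1987.
\bibitem{CCD} J.~Cahill, P.~G. Casazza, and I.~Daubechies, ``Phase retrieval in infinite-dimensional Hilbert spaces,'' \emph{Trans. Amer. Math. Soc. Ser. B}, vol.~3, 2016.
\end{thebibliography}

\end{document}
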